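\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}[thm]{Example}
\newtheorem{quest}[thm]{Question}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\mars}{\mathsf{M}}
\newcommand{\act}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\real}{Re}

\title{Moving-Average Iteration of Nonlinear Maps\\ and Symplectic Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give necessary and sufficient conditions for the global convergence of
moving-average iteration of maps $A\nabla H$, where $A$ is linear and $H$ is
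convex. The Hamiltonian vector field of half the square of a smooth norm is
shown to be stable for some window width if and only if the
Ekeland--Hofer--Zehnder capacity $c$ of the unit ball exceeds $2$. Every
width above $2/(c-2)$ then suffices. The proof identifies the iteration with
coordinate descent for a discrete form of Clarke's dual action, and it also
describes the limit sets of bounded trajectories. We further show that
$a\nabla H$ is stable for all convex $H$ with $1$-Lipschitz gradient exactly
when the complex gain $a$ lies in the region of stability which Epperlein and
Wirth found for linear maps.
\end{abstract}

\section{Introduction}

Averaging past iterates is a classical remedy for a fixed-point iteration
that does not converge \cite{Man53}. If only the last $m$ iterates of a map
$f:\R^d\to\R^d$ are kept, one obtains the \emph{moving-average iteration}
\begin{equation}
  x_k=f(y_k),\qquad y_k=\frac1m\sum_{\ell=1}^m x_{k-\ell}.
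  \tag{A}\label{eq:A}
\end{equation}
Epperlein and Wirth \cite{EW26} proved that for linear $f$ all trajectories
tend to zero exactly when the spectrum lies in an explicit convex set
$\mars_m\subseteq\C$, the \emph{moving-average region of stability} (MARS).
These sets increase with $m$, but they do not exhaust the half-plane
$\real a<1$ which governs the differential equation
\begin{equation}
  \dot x=f(x)-x. \tag{C}\label{eq:C}
\end{equation}
On the imaginary axis their union stops at $\pm\iu\pi/2$.

In this paper we ask what replaces this threshold for nonlinear maps when
convergence is required from all initial values. The nonlinear counterpart
of multiplication by $\iu$ is a Hamiltonian vector field
\begin{equation}
  f=J\nabla H \tag{H}\label{eq:H}
\end{equation}
with convex $H$. Let $H=\frac12\|\cdot\|_K^2$ for a smooth norm with unit
ball $K$. Then \eqref{eq:C} is always globally stable, because $\dot H=-2H$.
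Unless $K$ is an ellipsoid, $f$ has no derivative at the origin, so there is
no spectrum to inspect. Our main result, Theorem~\ref{thm:capacity}, says that
\[
  \text{\eqref{eq:A} converges globally for some window width}
  \quad\Longleftrightarrow\quad c(K)>2,
\]
where $c(K)$ is the Ekeland--Hofer--Zehnder capacity of symplectic geometry.
Thus the number $\pi/2$ above is half the capacity of the Euclidean unit
ball. We obtain an exact criterion for each fixed width as well. For every
even differentiable convex $H$, bounded trajectories approach antiperiodic
orbits of the trapezoidal rule for $\dot y=J\nabla H(y)$.

These results need the symmetry of $H$. Without it, instability occurs at
arbitrarily large capacity (Example~\ref{ex:triangle}). Our second result,
Theorem~\ref{thm:absolute}, assumes no symmetry and concerns the worst case
over a class of maps. For $a\in\C$,
\[
  \begin{gathered}
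  \text{\eqref{eq:A} converges globally for every $f=a\nabla H$}\\
  \text{with $H$ convex and $\nabla H$ $1$-Lipschitz}
  \end{gathered}
  \quad\Longleftrightarrow\quad a\in\mars_m .
\]
In the language of control theory, the Kalman conjecture holds for moving
averages of every width and for every complex gain. For general discrete-time
systems it fails already in order two \cite{HCS15}. An application is a sharp
convergence threshold for logit fictitious play with bounded recall in
zero-sum games.

The tools come from three areas. Energy functions for iterations with memory
were developed for automata networks. For symmetric couplings they show that
periods divide $m+1$, see \cite{CMGS88} for threshold automata and
\cite{PT86,PPT87} for subgradients of convex functions. Antisymmetric
threshold networks without memory are treated in \cite{Gol86}.
Section~\ref{sec:descent} is a twisted version of this method. In symplectic
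geometry we rely on Clarke's dual action principle \cite{Cla79} and on a
symmetrization argument of Akopyan and Karasev \cite{AK18}. Sums similar to
those in our criterion appear in Haim-Kislev's formula for the capacity of a
polytope \cite{HK19}. Theorem~\ref{thm:absolute} uses a Zames--Falb
multiplier \cite{ZF68} with a single lag, as in \cite{LRP16}. The new point
there is that one lag suffices on the whole of $\mars_m$.

Hamiltonian systems have been used to construct symmetric periodic solutions
of delay equations since Kaplan and Yorke \cite{KY74}, see \cite{Nak22,Lu26}
for distributed delays. These works concern existence and bifurcation of such
solutions. We are not aware of an earlier result in which a symplectic
capacity is the threshold for global convergence of an iteration.

After fixing notation in Section~\ref{sec:notation}, we construct the
Lyapunov function in Section~\ref{sec:descent}. It gives an exact stability
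criterion in Section~\ref{sec:criterion}, which is compared with the capacity
in Section~\ref{sec:capacity}. Section~\ref{sec:absolute} treats general
convex functions, and Section~\ref{sec:conclusion} lists two open problems.
The inequality behind Theorem~\ref{thm:absolute} is proved in
Appendix~\ref{sec:trig}.

\section{Notation}\label{sec:notation}

We write $\ip{\cdot}{\cdot}$ and $|\cdot|$ for the Euclidean inner product
and norm. For even $d$ we identify $\R^d$ with $\C^{d/2}$, denote
multiplication by $\iu$ by $J$, and put $\omega(v,w)=\ip{Jv}{w}$. A norm
$\|\cdot\|_K$ with unit ball $K$ is \emph{smooth} if it is differentiable
away from $0$. Its dual norm is $\|v\|_*=\max_{x\in K}\ip{x}{v}$, and
$H_K=\frac12\|\cdot\|_K^2$.

Throughout, $A\in\R^{d\times d}$, and $H:\R^d\to\R$ is convex and
differentiable, hence $C^1$. Its convex conjugate is $H^*$; for example
$H_K^*=\frac12\|\cdot\|_*^2$. The function
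\[
  \Delta(y,v)=H(y)+H^*(v)-\ip{y}{v}\in[0,\infty]
\]
is lower semicontinuous and vanishes exactly when $v=\nabla H(y)$.

A \emph{trajectory} has arbitrary values $x_0,\dots,x_{m-1}$ and satisfies
\eqref{eq:A} for $k\ge m$. We call $f$ \emph{moving-average-stable} for width
$m$ if all trajectories converge to one and the same fixed point. For
$f=A\nabla H$ we have $x_k=Au_k$ for $k\geq m$, where, for $k\ge 2m$,
\begin{equation}\label{eq:U}
  u_k=\nabla H(y_k),\qquad y_k=\frac1m\sum_{\ell=1}^m Au_{k-\ell}.
\end{equation}
Conversely, every solution of \eqref{eq:U} with $m$ arbitrary starting values
gives a trajectory $x_k=Au_k$.

The set $\mars_m$ consists of those $a\in\C$ for which $z\mapsto az$ is
moving-average-stable for width $m$. We use the following facts from
\cite[Sections 6--10]{EW26}. The set $\mars_m$ is bounded, open, convex,
invariant under conjugation and contained in $\{\real a<1\}$, and
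$\mars_m\cap\R=(-m,1)$. Its boundary in the open upper half-plane is the arc
\begin{equation}\label{eq:boundary}
  a(\alpha)=-m+m\frac{\sin((m+1)\alpha)}{\sin(m\alpha)}e^{\iu\alpha}
  =\frac{m\sin\alpha}{\sin(m\alpha)}e^{\iu(m+1)\alpha},
  \qquad 0<\alpha<\frac{\pi}{m+1}.
\end{equation}
In particular, $\iu\eta\in\mars_m$ for real $\eta$ if and only if
$|\eta|<\eta_m:=m\tan\frac{\pi}{2m+2}$.

\section{Moving-Average Iteration as Coordinate Descent}\label{sec:descent}

\begin{defn}
A \emph{twist} of $(A,H)$ is an orthogonal matrix $R$ with $A=A^\top R$ and
$H\circ R=H$. The \emph{action} of $(v_0,\dots,v_m)\in(\R^d)^{m+1}$ is
\[
  \act(v_0,\dots,v_m)=\sum_{i=0}^m H^*(v_i)
  -\frac1m\sum_{0\le i<j\le m}\ip{Av_i}{v_j}.
\]
\end{defn}

If $A$ is symmetric, then $R=I$ is a twist. If $A$ is skew-symmetric and $H$
is even, then $R=-I$ is a twist. If $A$ is multiplication by
$a\in\C\setminus\{0\}$ and $H$ is invariant under multiplication by
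$a/\bar a$, then $R=a/\bar a$ is a twist.

\begin{lem}[Descent identity]\label{lem:descent}
Let $R$ be a twist of $(A,H)$, let $v_0,\dots,v_m\in\R^d$, and put
$y=\frac1m\sum_{i=1}^mAv_i$. Then
\[
  \act(v_0,\dots,v_m)=\act(v_1,\dots,v_m,Rv_0)
  =\act(v_1,\dots,v_m,\nabla H(y))+\Delta(y,Rv_0).
\]
\end{lem}
\begin{proof}
The first equality follows from $H^*\circ R=H^*$ and
$\ip{Av_j}{Rv_0}=\ip{v_j}{A^\top Rv_0}=\ip{Av_0}{v_j}$. The terms of
$\act(v_1,\dots,v_m,v)$ which contain $v$ add up to
$H^*(v)-\ip{y}{v}=\Delta(y,v)-H(y)$. This gives the second equality.
\end{proof}

One step of \eqref{eq:U} therefore shifts the arguments of $\act$ cyclically
and then minimizes over the last one.

\begin{thm}[Limit sets]\label{thm:limit}
Let $R$ be a twist of $(A,H)$. Along every trajectory of $A\nabla H$, the
sequence $V_k=\act(u_k,\dots,u_{k+m})$, $k\ge m$, is finite and
nonincreasing. If the trajectory is bounded, then $u_{k+m+1}-Ru_k\to0$.
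Hence every pointwise limit of shifts $(u_{k+k_j})_k$ with $k_j\to\infty$
solves \eqref{eq:U} on $\Z$ and satisfies
\begin{equation}\label{eq:twisted}
  u_{k+m+1}=Ru_k,\qquad k\in\Z.
\end{equation}
\end{thm}
\begin{proof}
The function $H^*$ is finite at gradients of $H$, and
Lemma~\ref{lem:descent} gives $V_k-V_{k+1}=\Delta(y_{k+m+1},Ru_k)\ge0$. For a
bounded trajectory, $(y_k)$ and $(u_k)$ are bounded. Since $H^*\ge-H(0)$, the
sequence $V_k$ is bounded below, so $\Delta(y_{k+m+1},Ru_k)\to0$. By lower
semicontinuity, every limit point $(y,v)$ of $(y_{k+m+1},Ru_k)$ satisfies
$v=\nabla H(y)$. The claims follow from the continuity of $\nabla H$.
\end{proof}

\begin{cor}[The trapezoidal rule]\label{cor:trapezoid}
Let $H$ be even and $f=J\nabla H$. Every bounded trajectory satisfies
$x_{k+m+1}+x_k\to0$. The averages $y_k$ of the solutions of \eqref{eq:A} on
$\Z$ with $x_{k+m+1}=-x_k$ are exactly the solutions of
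\begin{equation}\label{eq:trapezoid}
  y_{k+1}-y_k=\frac2m\cdot\frac{f(y_k)+f(y_{k+1})}{2},
  \qquad y_{k+m+1}=-y_k.
\end{equation}
\end{cor}
\begin{proof}
The first claim is Theorem~\ref{thm:limit} with $R=-I$. If $x_{k+m+1}=-x_k$,
then $m(y_{k+1}-y_k)=x_k-x_{k-m}=x_k+x_{k+1}$, which gives
\eqref{eq:trapezoid}. Conversely, assume \eqref{eq:trapezoid} and put
$x_k=f(y_k)$. This sequence is antiperiodic because $f$ is odd. By the same
calculation $y_k-\frac1m\sum_{\ell=1}^mx_{k-\ell}$ is constant. It is also
antiperiodic, and hence zero.
\end{proof}

\section{An Exact Stability Criterion}\label{sec:criterion}

For a norm $\|\cdot\|_K$ define
\[
  \kappa_m=\kappa_m(A,K)=\max_{(v_0,\dots,v_m)\ne0}\;
  \frac{\sum_{i<j}\ip{Av_i}{v_j}}{m\sum_i\|v_i\|_*^2}.
\]

\begin{thm}[Stability for a fixed window]\label{thm:criterion}
Let $\|\cdot\|_K$ be a smooth norm and let $R$ be a twist of $(A,H_K)$. The
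following are equivalent.
\begin{enumerate}[(i)]
\item $A\nabla H_K$ is moving-average-stable for width $m$.
\item $\kappa_m<\frac12$.
\item $A\nabla H$ is moving-average-stable for width $m$ whenever
  $H\circ R=H$ and
  \begin{equation}\label{eq:sector}
    \|\nabla H(y)\|_*^2\le\ip{y}{\nabla H(y)}\qquad\text{for all }y.
  \end{equation}
\end{enumerate}
Moreover $\kappa_{m+1}\le\kappa_m$, so these properties persist when the
window is enlarged.
\end{thm}
\begin{proof}
The implication (iii)$\Rightarrow$(i) holds because $H_K$ satisfies
\eqref{eq:sector} with equality.

(i)$\Rightarrow$(ii). Suppose that $\kappa_m\ge\frac12$. Let
$(u_0,\dots,u_m)$ attain the maximum defining $\kappa_m$, and continue it by
\eqref{eq:U} with $H=H_K$ for $k>m$. If $\kappa_m>\frac12$, then $V_0<0$.
Lemma~\ref{lem:descent} gives $V_k\le V_0$ for all $k$, so $u_k\not\to0$. If
$\kappa_m=\frac12$, then $\act\ge0$ and $V_0=0$. Now Lemma~\ref{lem:descent}
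forces $u_{k+m+1}=Ru_k$ for all $k\ge0$, and again $u_k\not\to0$. In both
cases the trajectory $(Au_k)_{k\ge1}$ does not tend to the fixed point $0$,
since otherwise $u_k=\nabla H_K(y_k)\to0$.

(ii)$\Rightarrow$(iii). By \eqref{eq:sector} we have
$\|\nabla H(y)\|_*\le\|y\|_K$. Normalizing $H(0)=0$, we get $H\le H_K$ and
thus $H^*\ge\frac12\|\cdot\|_*^2$. Hence
\[
  \act(v_0,\dots,v_m)\ge\Bigl(\frac12-\kappa_m\Bigr)\sum_i\|v_i\|_*^2 .
\]
As $V_k$ is nonincreasing, all trajectories are bounded. By
Theorem~\ref{thm:limit} it remains to show that a solution of \eqref{eq:U} on
$\Z$ with \eqref{eq:twisted} vanishes. Since $AR^{-1}=A^\top$, such a
solution satisfies
\[
  my_i=\sum_{0\le j<i}Au_j+\sum_{i<j\le m}A^\top u_j,\qquad 0\le i\le m.
\]
Together with \eqref{eq:sector} this yields
\[
  \sum_{i=0}^m\|u_i\|_*^2\le\sum_{i=0}^m\ip{y_i}{u_i}
  =\frac2m\sum_{i<j}\ip{Au_i}{u_j}\le2\kappa_m\sum_{i=0}^m\|u_i\|_*^2 ,
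\]
so $u=0$.

Finally, given $v_0,\dots,v_{m+1}$, apply the definition of $\kappa_m$ to the
$m+2$ tuples obtained by deleting one entry, and add. Each pair occurs $m$
times and each vector $m+1$ times. Thus
$\sum_{i<j}\ip{Av_i}{v_j}\le(m+1)\kappa_m\sum_i\|v_i\|_*^2$, which means
$\kappa_{m+1}\le\kappa_m$.
\end{proof}

\begin{rem}
For the unit disc in $\C$ the theorem gives
\[
  \mars_m=\Bigl\{a\in\C \Bigm| \frac2m\real\Bigl(a\sum_{i<j}v_i\bar v_j\Bigr)
  <\sum_i|v_i|^2\ \text{ for all }v\in\C^{m+1}\setminus\{0\}\Bigr\},
\]
an intersection of half-planes. This gives short new proofs of the convexity
and the monotonicity of MARS established in \cite{EW26}.
\end{rem}

\section{Hamiltonian Maps and Symplectic Capacity}\label{sec:capacity}

The \emph{Ekeland--Hofer--Zehnder capacity} $c(K)$ of a convex body is the
least symplectic area enclosed by a closed characteristic on $\partial K$. It
satisfies $c(\lambda K)=\lambda^2c(K)$, equals $\pi$ for the Euclidean unit
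ball, and equals the area for $d=2$. For $w\in L^2([0,1],\R^d)$ put
\[
  \Omega(w)=\iint_{0<s<t<1}\omega(w(s),w(t))\,ds\,dt,\qquad
  E(w)=\int_0^1\|w(t)\|_*^2\,dt.
\]
We use Clarke's dual action principle \cite{Cla79} in the form
\begin{equation}\label{eq:clarke}
  \frac1{2c(K)}=\sup\Bigl\{\frac{\Omega(w)}{E(w)}\Bigm| w\ne0,\
  \int_0^1w(t)\,dt=0\Bigr\},
\end{equation}
see \cite{AO08} and \cite[Section 2.3]{HK19}, where $w=-J\dot z$ for a loop
$z$. Since $K=-K$, the constraint can be removed at the cost of a factor two.
The argument is that of \cite[Lemma 2.1]{AK18}.

\begin{lem}[Half loops]\label{lem:half}
We have $\sup_{w\ne0}\Omega(w)/E(w)=1/c(K)$.
\end{lem}
\begin{proof}
Let $\kappa$ be the supremum. Given $w^1,w^2$ with $\int w^1=-\int w^2$, let
$w$ run first through $w^1$ and then through $w^2$ at double speed. Every $w$
with integral zero arises in this way. As $\omega(\int w^1,\int w^2)=0$,
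\[
  \Omega(w)=\tfrac14\bigl(\Omega(w^1)+\Omega(w^2)\bigr),\qquad
  E(w)=\tfrac12\bigl(E(w^1)+E(w^2)\bigr).
\]
So the supremum in \eqref{eq:clarke} is at most $\kappa/2$. The choice
$w^2=-w^1$ shows that it is at least $\kappa/2$.
\end{proof}

\begin{thm}[Capacity is the stability threshold]\label{thm:capacity}
Let $\|\cdot\|_K$ be a smooth norm on $\R^d$ with $d$ even, and put
$c_m(K)=1/\kappa_m(J,K)$. Then $J\nabla H_K$ is moving-average-stable for
width $m$ if and only if $c_m(K)>2$. The sequence $c_m(K)$ is nondecreasing,
and
\begin{equation}\label{eq:sandwich}
  \frac{m}{m+1}\,c(K)\le c_m(K)\le c(K).
\end{equation}
In particular, if $c(K)\le2$, then $J\nabla H_K$ is not stable for any width.
If $c(K)>2$, then it is stable for every width $m>2/(c(K)-2)$.
\end{thm}
\begin{proof}
Theorem~\ref{thm:criterion} applies with $R=-I$, so only \eqref{eq:sandwich}
needs proof. Let $w$ take the values $v_0,\dots,v_m$ on $m+1$ consecutive
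intervals of equal length. Then
\[
  \Omega(w)=\frac1{(m+1)^2}\sum_{i<j}\omega(v_i,v_j),\qquad
  E(w)=\frac1{m+1}\sum_i\|v_i\|_*^2 .
\]
Lemma~\ref{lem:half} gives $m\kappa_m\le(m+1)/c(K)$, which is the lower bound.

For the upper bound, fix $w\in L^2$ and let $t_0<\dots<t_m$ be $m+1$
independent uniform points of $[0,1]$, sorted by size. Take expectations in
\[
  \sum_{i<j}\omega(w(t_i),w(t_j))\le m\kappa_m\sum_i\|w(t_i)\|_*^2 .
\]
Each of the $\binom{m+1}{2}$ pairs of unsorted points contributes
$2\Omega(w)$ on the left. Hence $m(m+1)\Omega(w)\le m(m+1)\kappa_mE(w)$, and
Lemma~\ref{lem:half} gives $\kappa_m\ge1/c(K)$.
\end{proof}

\begin{exam}
By scaling, $\eta J\nabla H_K$ with $\eta>0$ is stable for some width exactly
when $\eta<c(K)/2$. In the plane the critical gain is therefore half the area
of the unit ball. For the $\ell^p$-norm, $1<p<\infty$, it equals
$2\Gamma(1+1/p)^2/\Gamma(1+2/p)$. This covers $p<2$, where the map is not
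even locally Lipschitz.
\end{exam}

The definition of $H_K$ extends to convex bodies with $0$ in the interior if
the norm is replaced by the gauge function. Theorem~\ref{thm:capacity} does
not.

\begin{exam}[Symmetry is needed]\label{ex:triangle}
For every $m$ there are smooth convex bodies $K\subseteq\R^2$ of arbitrarily
large area for which $J\nabla H_K$ has an unbounded trajectory of width $m$.
\end{exam}
\begin{proof}
Let $W>4m^2$ and put $n_1=(W,0)$, $n_2=(-\frac1{2W},1)$,
$n_3=(-\frac1{2W},-1)$. The triangle $K=\{y\mid\max_i\ip{n_i}{y}\le1\}$ has
area greater than $2W$. At $y=J\sum_i\alpha_in_i$ the numbers
$s_i=\ip{n_i}{y}$ are
\[
  s_1=W(\alpha_3-\alpha_2),\qquad s_2=W\alpha_1-\alpha_3/W,\qquad
  s_3=\alpha_2/W-W\alpha_1 .
\]
If $s_i$ is strictly the largest, then $\nabla H_K(y)=s_in_i$.

Start \eqref{eq:U} with $m$ nonnegative multiples of $n_3$ whose mean is
$n_3$, and let $\alpha_in_i$ be the contribution of the multiples of $n_i$ to
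the mean of the current window. The first step produces $Wn_1$. During the
next $m$ steps we have $\alpha_1=W/m$, $\alpha_3\le1$ and, inductively,
$\alpha_2\le W^2/m$. Thus $s_1\le W$ and $s_3<0$, and each step produces
$s_2n_2$ with $W^2/(2m)\le s_2\le W^2/m$. During the following $m$ steps we
have $\alpha_1=0$, $W^2/(2m^2)\le\alpha_2\le W^2/m$ and, inductively,
$\alpha_3\le W/m$. Thus $s_1,s_2\le0$, and each step produces $s_3n_3$ with
$2<W/(2m^2)\le s_3\le W/m$.

After $2m+1$ steps the window is again of the initial type, multiplied by a
factor greater than $2$. By homogeneity the trajectory is unbounded. The
initial windows form a compact set and all maxima were strict, so the
directions of the points $y_k$ stay away from those of the vertices. Rounding
the vertices slightly therefore leaves the trajectory unchanged.
\end{proof}

\section{MARS as a Region of Absolute Stability}\label{sec:absolute}

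We now drop all symmetry assumptions on $H$. Let
$G(w)=\frac1m(w+\dots+w^m)$.

\begin{lem}[One lag suffices]\label{lem:multiplier}
For every $a\in\mars_m$ there is $r\in[0,1)$ such that
\[
  \real\bigl[(1-rw)(1-aG(w))\bigr]>0\qquad\text{for all }|w|=1.
\]
\end{lem}
\begin{proof}
For $|a|<1$ take $r=0$. This covers $m=1$ and $a\in[0,1)$. For
$a\in(-m,0)$,
\[
  \real\bigl[(1-w)(1-aG(w))\bigr]
  =\Bigl(1+\frac am\Bigr)(1-\real w)-\frac am(1-\real w^{m+1})
\]
is positive for $w\ne1$ and zero for $w=1$. Since $1-aG(1)>0$ and
$1-rw=r(1-w)+(1-r)$, any $r$ close enough to $1$ works.

In the remaining case $m\ge2$, and after conjugation we may assume that
$a=\lambda a(\alpha)$ with $0<\lambda<1$ and $a(\alpha)$ as in
\eqref{eq:boundary}. With $r$ from Lemma~\ref{lem:trig}, the real part in
question is at least $(1-\lambda)(1-r)$.
\end{proof}

The \emph{numerical range} of $A$ is $\{v^*Av\mid v\in\C^d,\ |v|=1\}$.

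\begin{thm}[MARS is global]\label{thm:absolute}
Let $a\in\mars_m$, and let the numerical range of $A$ be contained in the
convex hull of $\{0,a,\bar a\}$. If $\nabla H$ is $1$-Lipschitz, then
$A\nabla H$ is moving-average-stable for width $m$. The convergence is
exponential, at a rate which depends only on $a$ and $m$.

Consequently, a complex number $a$ lies in $\mars_m$ if and only if
$a\nabla H$ is moving-average-stable for width $m$ for every convex $H$ with
$1$-Lipschitz gradient.
\end{thm}
\begin{proof}
The function $H^*-\frac12|\cdot|^2$ is convex, and $I-A$ is strongly monotone
because $\real a<1$. So $\partial H^*-A=(\partial H^*-I)+(I-A)$ is maximally
monotone and strongly monotone, and therefore has a zero $u^*$ \cite{BC17}.
Then $x^*=Au^*$ is a fixed point of $A\nabla H$. Replacing $H$ by
$H(x^*+\cdot)-H(x^*)-\ip{u^*}{\cdot}$, we may assume that $x^*=0$, $H(0)=0$
and $\nabla H(0)=0$.

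Choose $r$ by Lemma~\ref{lem:multiplier} and put
$P(w)=(1-rw)(I-G(w)A)=\sum_{\ell=0}^{m+1}P_\ell w^\ell$. There is $\delta>0$
with $\real[(1-rw)(1-\zeta G(w))]\ge\delta$ for $|w|=1$ and
$\zeta\in\{0,a,\bar a\}$, and hence for all $\zeta$ in the numerical range.
By Parseval's identity, every finitely supported sequence $(v_k)$ in $\R^d$
satisfies
\begin{equation}\label{eq:parseval}
  \sum_k\sum_\ell\ip{v_k}{P_\ell v_{k-\ell}}\ge\delta\sum_k|v_k|^2 .
\end{equation}

Consider a trajectory and put $e_k=y_k-u_k$ and $F_k=H(y_k)-\frac12|u_k|^2$.
By \cite[Theorem 2.1.5]{Nes04},
\[
  H(y')\ge H(y)+\ip{\nabla H(y)}{y'-y}+\tfrac12|\nabla H(y')-\nabla H(y)|^2 .
\]
For $(y,y')=(0,y_k)$, $(y_k,0)$ and $(y_k,y_{k-1})$ this reads
\[
  F_k\ge0,\qquad \ip{u_k}{e_k}\ge F_k,\qquad
  \ip{u_k}{e_k-e_{k-1}}\ge F_k-F_{k-1}.
\]
Thus $\ip{u_k}{e_k-re_{k-1}}\ge r(F_k-F_{k-1})$. Fix $N>j\ge2m$. For $k>j$,
\eqref{eq:U} gives $e_k-re_{k-1}=-\sum_\ell P_\ell u_{k-\ell}$. Summing, we
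obtain
\begin{equation}\label{eq:sum}
  \sum_{k=j+1}^N\sum_\ell\ip{u_k}{P_\ell u_{k-\ell}}\le rF_j\le\tfrac12|y_j|^2 .
\end{equation}
Put $X^2=\sum_{k=j+1}^N|u_k|^2$ and $Y^2=\sum_{k=j-m}^j|u_k|^2$. By
\eqref{eq:parseval}, the terms of \eqref{eq:sum} with $k-\ell>j$ add up to at
least $\delta X^2$. The others add up to at most $CXY$ in absolute value, and
$|y_j|^2\le CY^2$. Here $C$ depends only on $a$ and $m$, since
$\|A\|\le2|a|$. Hence $\delta X^2\le CXY+CY^2$, and so $X^2\le C'Y^2$
uniformly in $N$ and $j$. The tails $S_j=\sum_{k\ge j}|u_k|^2$ are therefore
finite and satisfy
\[
  S_{j+1}\le\frac{C'}{1+C'}\,S_{j-m},
\]
which proves exponential convergence.

Multiplication by $a$ is a real normal matrix with spectrum $\{a,\bar a\}$,
so the first part applies to it. For the converse take $H=\frac12|\cdot|^2$.
\end{proof}

For skew-symmetric $A$ the theorem applies as soon as $\|A\|<\eta_m$. This
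case occurs in zero-sum games. Let $\sigma(z)_i=e^{z_i}/\sum_je^{z_j}$.

\begin{cor}[Logit fictitious play with bounded recall]
Let $B$ be a real payoff matrix and $\beta>0$. If
$\beta\|B\|<2m\tan\frac{\pi}{2m+2}$, then all solutions of
\[
  p_k=\sigma\Bigl(\frac\beta m\sum_{\ell=1}^mBq_{k-\ell}\Bigr),\qquad
  q_k=\sigma\Bigl(-\frac\beta m\sum_{\ell=1}^mB^\top p_{k-\ell}\Bigr)
\]
converge exponentially to the logit equilibrium. For no $m$ can the constant
be increased.
\end{cor}
\begin{proof}
The Jacobian of $\sigma$ is symmetric and positive semidefinite with absolute
row sums $2\sigma_i(1-\sigma_i)\le\frac12$. So
$(z,z')\mapsto(\sigma(2z),\sigma(2z'))$ is the $1$-Lipschitz gradient of a
convex function. The recursion is \eqref{eq:U} with
$A=\frac\beta2\left(\begin{smallmatrix}0&B\\-B^\top&0\end{smallmatrix}\right)$,
and Theorem~\ref{thm:absolute} applies.

For $B=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ we have
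$\|B\|=2$. The differences of the two probabilities of each player satisfy
\eqref{eq:U} with $A=-\beta J$ and $H(z)=\log\cosh z_1+\log\cosh z_2$. Here
$H^*(v)=\frac12|v|^2+o(|v|^2)$. For the Euclidean norm,
Theorem~\ref{thm:criterion} gives $\kappa_m=\beta/(2\eta_m)$. If
$\beta>\eta_m$, the action thus takes negative values near $0$. By
Lemma~\ref{lem:descent}, solutions starting there do not tend to the
equilibrium.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The linear theory of moving-average iteration extends to global statements in
two ways. Over all convex functions with $1$-Lipschitz gradient, the region
of stability is still $\mars_m$. For the Hamiltonian map of an individual
smooth norm, the bound $\pi/2$ becomes half the capacity of the unit ball.
Each extension leaves a question open.

\begin{quest}
Let $K$ be a smooth convex body containing $0$ in its interior, with
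$K\ne-K$. Which geometric quantity decides whether $J\nabla H_K$ is
moving-average-stable for large windows?
\end{quest}

\begin{quest}
For which complex matrices $A$ is $A\nabla H$ moving-average-stable for every
convex $H$ with $1$-Lipschitz gradient?
\end{quest}

In the second question, the functions $H(x)=\frac12|v^*x|^2$ with $|v|=1$
show that the numerical range of $A$ has to lie in $\mars_m$. The multiplier
of Lemma~\ref{lem:multiplier} depends on $a$, so our proof does not show that
this is sufficient.

\appendix

\section{A Trigonometric Estimate}\label{sec:trig}

\begin{lem}\label{lem:trig}
Let $m\ge2$, $n=m+1$ and $0<\alpha<\pi/n$. There is $r\in[0,1)$ with
$\real[(1-rw)(1-a(\alpha)G(w))]\ge0$ for all $|w|=1$.
\end{lem}
\begin{proof}
Write $w=e^{-2\iu\theta}$ with $|\theta|\le\pi/2$. By continuity we may
assume that $\theta\ne0$. For $0<\mu\le1$ the number
\[
  M_\mu=\tfrac12\bigl((1-w)+\mu(1+w)\bigr)
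  =e^{-\iu\theta}(\mu\cos\theta+\iu\sin\theta)
\]
is a positive multiple of $1-rw$ with $r=\frac{1-\mu}{1+\mu}$. We look for
$\mu$ such that
\[
  \Phi_\mu(\theta,\alpha):=\real\bigl[M_\mu(1-a(\alpha)G(w))\bigr]\ge0
  \qquad\text{for all }\theta.
\]

Put $\gamma=n\alpha$, $\varphi=n\theta-\gamma$ and
$D(\theta)=\sin(m\theta)/\sin\theta$. Then
$a(\alpha)G(w)=e^{-\iu\varphi}D(\theta)/D(\alpha)$, which gives
\begin{equation}\label{eq:first}
  \frac{\Phi_\mu(\theta,\alpha)}{\sin^2\theta+\mu\cos^2\theta}
  =1-\frac{D(\theta)}{D(\alpha)}
  \bigl(\cos\varphi+\tau_\mu(\theta)\sin\varphi\bigr),
\end{equation}
where
\[
  \tau_\mu(\theta)=\frac{(1-\mu)\sin\theta\cos\theta}
  {\sin^2\theta+\mu\cos^2\theta}.
\]
The identity
$D(\theta)=\frac{\sin n\theta}{\sin\theta}e^{\iu\theta}-e^{\iu n\theta}$
shows that
\[
  D(\alpha)-e^{-\iu\varphi}D(\theta)
  =\frac{\sin\gamma}{\sin\alpha}e^{\iu\alpha}
  -\frac{\sin n\theta}{\sin\theta}e^{\iu(\theta-\varphi)}.
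\]
Multiplying by $M_\mu$ and taking real parts, we get the second formula
$D(\alpha)\Phi_\mu(\theta,\alpha)=L(\theta)-Q(\theta)$ with
\begin{align*}
  L(\theta)&=\frac{\sin\gamma}{\sin\alpha}
    \bigl(\mu\cos\alpha+(1-\mu)\sin\theta\sin(\theta-\alpha)\bigr),\\
  Q(\theta)&=\sin n\theta\,\sin\varphi+\mu\cot\theta\,\sin n\theta\,\cos\varphi.
\end{align*}

\emph{Choice of $\mu$.} We have $\Phi_\mu(\alpha,\alpha)=0$ and
\[
  L'(\alpha)-Q'(\alpha)
  =\sin\gamma\,\bigl(\mu\cot\alpha\,(\cot\alpha-n\cot\gamma)-m\bigr).
\]
Let $\mu(\alpha)$ be the value for which this vanishes. Logarithmic
differentiation of
$(\sin n\alpha/\sin\alpha)^2=4^m\prod_{j=1}^m(\cos^2\alpha-\cos^2\frac{j\pi}n)$
yields
\[
  \frac{m}{\mu(\alpha)}=\cot\alpha\,(\cot\alpha-n\cot n\alpha)
  =\sum_{j=1}^m\frac{\cos^2\alpha}{\cos^2\alpha-\cos^2(j\pi/n)} .
\]
Each summand is at least $1$ and nondecreasing on $(0,\pi/n)$. So
$\mu(\alpha)$ lies in $(0,1]$ and is nonincreasing in $\alpha$. From now on
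$\mu=\mu(\alpha)$. Since $\cot\alpha\le n/\gamma\le n/\sin\gamma$,
\begin{equation}\label{eq:b}
  b:=\mu\cot\alpha=\frac{m}{\cot\alpha-n\cot\gamma}\ge\frac mn\cot\frac\gamma2 .
\end{equation}

\emph{Case 1: $0<\theta<\pi/n$.} For fixed $\theta$, the real affine function
$a\mapsto\real[M_{\mu(\theta)}(1-aG(w))]$ is positive at $0$ and vanishes at
$a(\theta)$. Its derivative along the arc \eqref{eq:boundary} vanishes there
too, because $\Phi_{\mu(\theta)}$ is zero on the diagonal and its partial
derivative in the first variable is zero at $(\theta,\theta)$. Its zero set
is therefore the tangent to $\partial\mars_m$ at $a(\theta)$. As $\mars_m$ is
convex, $\Phi_{\mu(\theta)}(\theta,\alpha)\ge0$.

Now $\tau_\mu(\theta)$ decreases in $\mu$, the function $\mu(\cdot)$ is
nonincreasing, and $\sin\varphi$ has the sign of $\theta-\alpha$. Hence
$\tau_{\mu(\alpha)}(\theta)\sin\varphi\le\tau_{\mu(\theta)}(\theta)\sin\varphi$.
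Since $D(\theta)>0$, the claim follows from \eqref{eq:first}.

In the remaining cases $\theta\notin(0,\pi/n)$. Then
$\sin\theta\sin(\theta-\alpha)\ge0$, and so $L(\theta)\ge b\sin\gamma$.

\emph{Case 2: $\cot\theta\,\sin n\theta\,\cos\varphi\le0$.} By \eqref{eq:b}
and $2m\ge n$,
\[
  Q(\theta)\le\tfrac12\bigl(\cos\gamma-\cos(2n\theta-\gamma)\bigr)
  \le\cos^2\frac\gamma2\le b\sin\gamma\le L(\theta).
\]

\emph{Case 3: $\theta=-\vartheta$ with $0<\vartheta<\pi/n$.} By Case 2 we may
assume that $\cos(n\vartheta+\gamma)>0$. This leaves two possibilities.

Suppose first that $n\vartheta+\gamma<\pi/2$. Then
$\gamma\cot(\gamma/2)\ge\pi/2$, and \eqref{eq:b} together with $n\ge3$ gives
$\mu\ge b\alpha\ge\frac{\pi m}{2n^2}\ge\frac1n$. Hence
\[
  \tau:=\tau_\mu(\vartheta)\le\frac{1-\mu}{\mu}\tan\vartheta
  \le m\tan\vartheta\le\tan n\vartheta .
\]
The value of $\cos\varphi+\tau_\mu(\theta)\sin\varphi$ at $\theta=\vartheta$
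exceeds its value at $\theta=-\vartheta$ by
$2\sin\gamma\,(\sin n\vartheta-\tau\cos n\vartheta)\ge0$. By \eqref{eq:first}
and Case 1, $\Phi_\mu(-\vartheta,\alpha)\ge\Phi_\mu(\vartheta,\alpha)\ge0$.

Suppose next that $n\vartheta+\gamma>3\pi/2$. The positive numbers
$p=\pi-n\vartheta$ and $q=\pi-\gamma$ satisfy $p+q<\pi/2$, and
\[
  Q(\theta)=\sin p\,\cos(p+q)\,\bigl(\mu\cot\vartheta-\tan(p+q)\bigr).
\]
We have $b=m/(\cot\alpha+n\cot q)\le\tan q$, so $\tan(p+q)\ge\tan p+b$. From
$\vartheta>\pi/(2n)$ and $n\ge3$ we get
$\mu\cot\vartheta\le b\tan\frac\pi n\cot\frac{\pi}{2n}\le3b$. Finally
$\sin p\cos(p+q)\le\tan p\cos q$. Thus either $Q(\theta)\le0$ or
\[
  Q(\theta)\le\cos q\,\tan p\,(2b-\tan p)\le b^2\cos q\le b\sin q
  =b\sin\gamma .
\]
In both cases $Q(\theta)\le L(\theta)$.

\emph{Case 4: $\pi/n\le|\theta|\le\pi/2$.} By Case 2 we may assume that
$\cot\theta\,\sin n\theta\,\cos\varphi>0$. Choose $\theta_0$ of the same sign
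as $\theta$ with $0<|\theta_0|<\pi/n$ and $\theta-\theta_0\in\frac\pi n\Z$.
Passing from $\theta$ to $\theta_0$ changes neither $\sin n\theta\sin\varphi$
nor $\sin n\theta\cos\varphi$, and it increases $|\cot\theta|$ while keeping
its sign. So $Q(\theta)\le Q(\theta_0)$. Moreover,
\[
  L(\theta)-L(\theta_0)=(1-\mu)\frac{\sin\gamma}{\sin\alpha}\,
  \sin(\theta-\theta_0)\sin(\theta+\theta_0-\alpha)\ge0 .
\]
Indeed, $|\theta_0|+\alpha<|\theta|\le\pi/2$, so both $\theta-\theta_0$ and
$\theta+\theta_0-\alpha$ lie in $(-\pi,\pi)$ and have the sign of $\theta$.
Cases 1--3 give $L(\theta_0)\ge Q(\theta_0)$, and hence
$L(\theta)\ge Q(\theta)$.
\end{proof}

\end{document}
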